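# An Error Bound for Stochastic Inverse Eigenvalue Problems and the Convergence of a Geometric Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the geometric Polak–Ribière–Polyak method of Zhao, Jin, and Bai for constructing a stochastic matrix with a prescribed spectrum. The known convergence theorem provides only a subsequence along which the gradient tends to zero. We show that, from every starting point, the whole sequence of iterates of the same method converges to a stationary point. When no entries are prescribed, we prove an explicit inequality relating the residual, the gradient, and the smallest entry of the current stochastic matrix. It implies that a limit with no zero entry always solves the problem and is reached at a linear rate. We then allow zero entries and prescribed entries, assuming that some admissible matrix has distinct eigenvalues and that either the spectrum is real or the extended model of Steidl and Winkler is used. For a generic realizable spectrum, every run that reaches a sufficiently small residual then converges linearly to a solution. Two examples show that positivity and genericity cannot be omitted.

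**Key words.** inverse eigenvalue problem, stochastic matrix, geometric nonlinear conjugate gradient method, error bound, linear convergence

**AMS subject classifications.** 65F18, 65K05, 15A18, 90C26

## 1. Introduction

A real square matrix is stochastic if it is entrywise nonnegative and $C\mathbf e=\mathbf e$, where $\mathbf e$ is the vector of ones. We call it positive if all its entries are positive. Such matrices describe finite Markov chains [16], and constructing a chain with a given spectrum leads to the following problems [7, 21].

**StIEP.** *Find an $n$-by-$n$ stochastic matrix whose eigenvalues form a given self-conjugate list $\lambda_1^*,\dots,\lambda_n^*$.*

**StIEP-PE.** *Find such a matrix whose entries on a given index set $\mathcal L$ agree with those of a given nonnegative matrix $C_a$.*

Throughout, $n\ge2$, the list contains $1$, and $|\lambda_i^*|\le1$ for all $i$. We do not assume that a solution exists.

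In [21], Zhao, Jin, and Bai wrote both problems as the minimization of a function $h=\frac12\|H\|^2$ on a product manifold. Here $H$ is the difference between a stochastic matrix and a matrix with the prescribed spectrum. They carried the conjugate gradient method of Zhang, Zhou, and Li [19] over to this manifold and proved the following result.

**THEOREM 1.1** ([21, Theorem 3.4]). *The iterates satisfy $\liminf_{k\to\infty}\|\operatorname{grad}h(X^k)\|=0$.*

This does not say that the iterates converge, how fast they do so, or whether they solve the problem. A full-rank condition under which a stationary point is a solution is given in [21, Theorem 3.5], but that condition is never satisfied (Proposition 4.4).

Several related results are available. In [17], Steidl and Winkler enlarged the model so that it contains every real matrix with the prescribed spectrum, and adapted the convergence proof of [21] to it. In [18, 20], Riemannian Newton-CG methods for neighboring inverse problems were shown to converge quadratically when the differential of the residual is surjective. A general framework for Riemannian conjugate gradient methods is given in [15]. In Euclidean space, Li and Zhou [11] obtained strong global convergence and a local R-linear rate for the method of [19] with the standard Armijo line search. Complexity bounds for other conjugate gradient schemes appear in [6, 13]. The Łojasiewicz theory of [1, 3] yields convergence of iterates under a strong descent condition, which the method of [21] does not enforce.

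In this paper, we keep the algorithm of [21] unchanged and apply it to both models. We obtain three results.

1. For both problems and every starting point, the iterates have finite length and converge to a stationary point (Theorem 3.3).
2. For the StIEP, whenever the current stochastic matrix has smallest entry $m>0$,
$$\|\operatorname{grad}h\|\ \ge\ \frac{m^{5/2}\,\|H\|}{4m+\|H\|}.$$
The constants do not depend on $n$ or on the spectrum. Hence a positive limit is always a solution and is reached linearly. We also obtain an explicit residual estimate and an explicit region of convergence (Theorems 4.2 and 4.3).
3. Suppose that some admissible matrix has distinct eigenvalues. For a generic realizable spectrum, convergence to any solution is linear, whatever its zero pattern and the prescribed entries (Theorem 5.2). This holds for the model of [17], and for that of [21] when the spectrum is real. For both models, every spectrum, and almost all prescribed values, convergence to a positive solution of the StIEP-PE is linear (Theorem 5.3).

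Section 2 recalls the models and the algorithm. Sections 3, 4, and 5 prove the three results in turn. Section 6 gives two examples, and section 7 contains some concluding remarks.

## 2. The geometric nonlinear conjugate gradient method

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\odot$ for the Hadamard product. We set $[A,B]=AB-BA$ and $\operatorname{skew}(A)=\frac12(A-A^T)$.

### 2.1. Reformulation

We treat the StIEP as the case $\mathcal L=\emptyset$ of the StIEP-PE. The matrix $C_a$ vanishes outside $\mathcal L$. We assume that each row has a position outside $\mathcal L$ and that $\omega_i^2:=1-\sum_j(C_a)_{ij}>0$. Define the product of spheres
$$\mathcal{OB}:=\Big\{S\in\mathbb R^{n\times n}\ \Big|\ S_{ij}=0\text{ for }(i,j)\in\mathcal L,\ \ \sum\nolimits_jS_{ij}^2=\omega_i^2\text{ for all }i\Big\},$$
with $\omega_i>0$. The map $C(S):=C_a+S\odot S$ sends $\mathcal{OB}$ onto the polytope $\mathcal D$ of admissible matrices, i.e., stochastic matrices with the prescribed entries.

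Let $\Lambda$ be block diagonal, with a block $\begin{bmatrix}a_j&b_j\\-b_j&a_j\end{bmatrix}$ for each of the $s$ nonreal pairs $a_j\pm b_j\sqrt{-1}$ and a $1$-by-$1$ block for each real eigenvalue. The order of the blocks plays no role. Let $\mathcal V$ be the space of strictly block upper triangular matrices for this partition. Each model consists of a Euclidean space $\mathcal E$ and a map $T:\mathcal E\to\mathbb R^{n\times n}$.

- **Model I** [21]. $\mathcal E=\mathcal V$ and $T(V)=\Lambda+V$.
- **Model II** [17]. $\mathcal E=\mathcal V\times\mathbb R^s\times\mathbb R^s$ and $T(V,\mu,\nu)=G(\Lambda+V)G^{-1}$. Here $G$ is block diagonal, with the block $\begin{bmatrix}\exp(\mu_j)&\nu_j\\0&\exp(-\mu_j)\end{bmatrix}$ for the $j$th nonreal pair and ones elsewhere.

The models coincide when the spectrum is real. In Model II, every real matrix with the prescribed spectrum has the form $PT(v)P^T$ with $P$ orthogonal [17, section 4].

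In both models, $T$ is real analytic and $v$ is bounded whenever $T(v)$ is. For Model II this holds because the $j$th $2$-by-$2$ diagonal block of $T$ has the off-diagonal entries $b_j(\exp(2\mu_j)+\nu_j^2)$ and $-b_j\exp(-2\mu_j)$.

Let $\mathcal O(n)$ be the orthogonal group. For $X=(S,P,v)$ in $\mathcal M:=\mathcal{OB}\times\mathcal O(n)\times\mathcal E$, put
$$C=C(S),\qquad Z=PT(v)P^T,\qquad H(X)=C-Z,\qquad h(X)=\tfrac12\|H(X)\|^2 .$$
The points of $\Sigma:=H^{-1}(0)$ are called *solutions*. At such a point, $C$ solves the inverse problem.

### 2.2. Basic properties

The manifold $\mathcal M$ carries the metric of its ambient Euclidean space, and $\Pi_X$ is the orthogonal projection onto $T_X\mathcal M$. We have $\operatorname{grad}h(X)=\mathrm DH(X)^*[H(X)]$.

When $\mathcal L=\emptyset$, differentiation shows that the $S$- and $P$-components of $\mathrm DH(X)^*[Y]$ are
$$2S\odot(Y-u\mathbf e^T)\ \text{ with }u=(C\odot Y)\mathbf e,\qquad\text{and}\qquad \operatorname{skew}([Z^T,Y])P. \tag{2.1}$$

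We use the retraction of [21]; see also [2]. To form $R_X(\xi)$, we rescale the $i$th row of $S+\xi_S$ to length $\omega_i$, take the Q factor of $P+\xi_P$ (the R factor having positive diagonal), and add $\xi_v$ to $v$. Estimates of the following kind are standard [5]; we need constants that do not grow with $n$.

**LEMMA 2.1.** *Let $\kappa=\max\{\sqrt2,\max_i(2\omega_i)^{-1}\}$. For all $\xi\in T_X\mathcal M$,*
$$\|R_X(\xi)-X-\xi\|\le\min\{\|\xi\|,\kappa\|\xi\|^2\}.$$
*In particular, $\|R_X(\xi)-X\|\le2\|\xi\|$.*

*Proof.* If the $i$th row of $\xi_S$ has length $t$, the error in that row is $(\omega_i^2+t^2)^{1/2}-\omega_i\le\min\{t,t^2/(2\omega_i)\}$.

Write the QR decomposition as $P+\xi_P=Q(I+U)$. The error in this component is $\|U\|$. Since $P^T\xi_P$ is skew-symmetric,
$$U+U^T+U^TU=\xi_P^T\xi_P .$$
The singular values of $I+U$ are thus at least $1$, and so are its diagonal entries, which are its eigenvalues. Taking traces gives $\|U\|\le\|\xi_P\|$. As $U$ is triangular, $\sqrt2\|U\|\le\|U+U^T\|\le2\|\xi_P\|^2$. Summing squares over the components completes the proof. ∎

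**LEMMA 2.2.** *The set $\mathcal Z=\{X\in\mathcal M\mid h(X)\le h(X^0)\}$ is compact. There is $L\ge1$ such that, for $X,X'\in\mathcal Z$ and $\xi\in T_X\mathcal M$,*
$$\|\operatorname{grad}h(X)\|\le L,\qquad \|\mathrm DH(X)[\xi]\|^2\le L\|\xi\|^2,\qquad \|\operatorname{grad}h(X)-\operatorname{grad}h(X')\|\le\tfrac L2\|X-X'\|, \tag{2.2}$$
*and, if $\|\xi\|\le1$,*
$$\|H(R_X(\xi))-H(X)-\mathrm DH(X)[\xi]\|\le L\|\xi\|^2, \tag{2.3}$$
$$h(R_X(\xi))\le h(X)+\langle\operatorname{grad}h(X),\xi\rangle+L\|\xi\|^2. \tag{2.4}$$
*For the StIEP with Model I, $L$ can be bounded by a polynomial in $n$ and $h(X^0)$.*

*Proof.* On $\mathcal Z$ we have $\|T(v)\|=\|C-H\|\le\sqrt n+\sqrt{2h(X^0)}$, which gives compactness. The formulas for $H$, $h$, and $\operatorname{grad}h$ define smooth maps on the ambient space. Their derivatives of order at most two are bounded on a ball containing all points within distance $2$ of $\mathcal Z$. Taylor's theorem and Lemma 2.1 give (2.2)–(2.4).

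For the StIEP with Model I, these maps are polynomials of fixed degree in $O(n^2)$ variables, with coefficients bounded polynomially in $n$. Moreover, $\kappa=\sqrt2$ and $\|V\|\le\|T(V)\|$. The last assertion follows. ∎

### 2.3. The algorithm

**ALGORITHM 2.3** ([21, Algorithm 2.1]).

*Step 0.* Choose $X^0\in\mathcal M$, $\alpha\ge1$, and $\rho,\delta\in(0,1)$. Set $k=0$.

*Step 1.* Compute $g_k=\operatorname{grad}h(X^k)$. Stop if $g_k=0$.

*Step 2.* If $k=0$, set $d_0=-g_0$. Otherwise, with $\tilde d=\Pi_{X^k}d_{k-1}$ and $y_{k-1}=g_k-\Pi_{X^k}g_{k-1}$, set
$$d_k=-g_k+\frac{\langle g_k,y_{k-1}\rangle\,\tilde d-\langle g_k,\tilde d\rangle\,y_{k-1}}{\|g_{k-1}\|^2}. \tag{2.5}$$

*Step 3.* Let $\alpha_k$ be the largest $t\in\{\alpha,\alpha\rho,\alpha\rho^2,\dots\}$ such that
$$h(R_{X^k}(td_k))\le h(X^k)-\delta t^2\|d_k\|^2. \tag{2.6}$$

*Step 4.* Set $X^{k+1}=R_{X^k}(\alpha_kd_k)$, increase $k$ by one, and return to Step 1.

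We make three remarks.

- By (2.5), $\langle g_k,d_k\rangle=-\|g_k\|^2$. Hence Step 3 is well defined, and $X^k\in\mathcal Z$ for all $k$.
- In [21] it is also proposed to test $t_k=\|g_k\|^2/\|\mathrm DH(X^k)[d_k]\|^2$ first, and to take $\alpha_k=t_k$ if it satisfies (2.6). All our results hold with or without this option.
- We stop at any stationary point, since (2.5) is undefined after one. In that case the sequence is extended by repeating its last term.

## 3. Global convergence

In this section, the model and $\mathcal L$ are arbitrary. Write $H_k=H(X^k)$, $h_k=h(X^k)$, and $\Delta_k=h_k-h_{k+1}$. When $g_k\ne0$, define
$$\ell_k=\alpha_k\|d_k\|,\qquad r_k=\frac{\|d_k\|}{\|g_k\|}\ge1,\qquad s_k=\alpha_kr_k^2 .$$
When $g_k=0$, put $r_k=1$. Note that $r_0=1$ and
$$\|X^{k+1}-X^k\|\le2\ell_k,\qquad \delta\ell_k^2\le\Delta_k. \tag{3.1}$$

The algorithm imposes no upper bound on $r_k$. The next lemma shows that growth of $r_k$ is always accompanied by a corresponding decrease of $h$. Set
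$$s_*:=\frac{\rho}{L+\delta},\qquad c:=\frac{\delta}{(2L+1/s_*)^2}<1.$$

**LEMMA 3.1.** *If $g_k\neq0$, then*
$$s_k\ge s_*,\qquad r_{k+1}\le1+2Ls_k,\qquad \Delta_k\ge c\,\|g_k\|^2\,\frac{r_{k+1}^2}{r_k^2}.$$

*Proof.* If $\alpha_k=\alpha$, then $s_k\ge1$. If $\alpha_k=t_k$, then $s_k\ge1/L$ by (2.2). Otherwise $t=\alpha_k/\rho$ violates (2.6). In this case, if $t\|d_k\|\le1$, then (2.4) gives
$$-\delta t^2\|d_k\|^2<-t\|g_k\|^2+Lt^2\|d_k\|^2,$$
so $tr_k^2>1/(L+\delta)$. If $t\|d_k\|>1$, then $tr_k^2\ge tr_k>1/\|g_k\|\ge1/L$. Thus $s_k\ge s_*$ in all cases.

Next, $y_k=\Pi_{X^{k+1}}(g_{k+1}-g_k)$, so $\|y_k\|\le L\ell_k$ by (2.2) and (3.1). From (2.5),
$$r_{k+1}\le1+\frac{2\|y_k\|\,\|d_k\|}{\|g_k\|^2}\le1+2Ls_k\le(2L+1/s_*)\,s_k .$$
Finally, $\Delta_k\ge\delta\ell_k^2=\delta s_k^2\|g_k\|^2/r_k^2$, which gives the third inequality. ∎

**LEMMA 3.2.** *Let $j<N$, let $g_j,\dots,g_{N-1}$ be nonzero, and let $w_j,\dots,w_{N-1}\ge0$. Then*
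$$\sum_{k=j}^{N-1}w_k\frac{\Delta_k}{\|g_k\|^2}\ \ge\ \frac{c\,(N-j)}{r_j^2}\Big(\prod_{k=j}^{N-1}w_k\Big)^{1/(N-j)}.$$

*Proof.* By Lemma 3.1, the product of the numbers $\Delta_k/\|g_k\|^2$ is at least $c^{N-j}r_N^2/r_j^2$. Since $r_N,r_j\ge1$, their geometric mean is at least $c/r_j^2$. Apply the arithmetic–geometric mean inequality. ∎

We use the Łojasiewicz inequality [12]: if $f$ is real analytic near $\bar x$, there are $a>0$ and $\theta\in(0,1)$ such that $\|\nabla f(x)\|^2\ge a|f(x)-f(\bar x)|^{2\theta}$ near $\bar x$. Through analytic charts, it applies to $h$ on $\mathcal M$.

**THEOREM 3.3.** *For every $X^0$, the sequence generated by Algorithm 2.3 satisfies $\sum_k\|X^{k+1}-X^k\|<\infty$ and converges to a stationary point $\overline X$ of $h$. In particular, $g_k\to0$. For all $N\ge1$,*
$$\min_{k<N}\|g_k\|^2\le\frac{h_0}{cN}. \tag{3.2}$$
*Moreover, there is $\epsilon>0$, depending on the data and the run, such that $\|X^N-\overline X\|=O(N^{-\epsilon})$ and $\min_{k<N}\|g_k\|=O(N^{-1-\epsilon})$.*

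*Proof.* Inequality (3.2) is trivial if some $g_k$ with $k<N$ vanishes. Otherwise it follows from Lemma 3.2 with $j=0$ and $w_k=\|g_k\|^2$. For the other claims we may assume that the algorithm does not stop. Then $h_k$ decreases strictly to a limit $\bar h$, and $f_k:=h_k-\bar h>0$.

The accumulation points of $\{X^k\}$ form a compact set on which $h=\bar h$. Cover it by finitely many neighborhoods on which the Łojasiewicz inequality holds. Since $f_k\to0$, we may increase the exponents. We obtain $j$, $a>0$, and $\theta\in(\frac12,1)$ with $\|g_k\|^2\ge af_k^{2\theta}$ for $k\ge j$. Lemma 3.2 with $w_k=1$ gives
$$\frac{c(N-j)}{r_j^2}\le\frac1a\sum_{k=j}^{N-1}\frac{f_k-f_{k+1}}{f_k^{2\theta}}\le\frac1a\int_{f_N}^{f_j}\frac{dt}{t^{2\theta}}\le\frac{f_N^{1-2\theta}}{a(2\theta-1)} .$$
Hence $f_N=O(N^{-p})$, where $p=1/(2\theta-1)>1$. By (3.1) and the Cauchy–Schwarz inequality,
$$\sum_{k=N}^{2N-1}\ell_k\le\sqrt{Nf_N/\delta}=O(N^{-(p-1)/2}).$$
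Summing over the blocks starting at $N,2N,4N,\dots$ gives $\sum_{k\ge N}\ell_k=O(N^{-(p-1)/2})$. So the sequence has finite length and converges at this rate. Its limit is stationary by (3.2) and continuity.

Finally, let $\epsilon=(p-1)/4$ and $p'=1+2\epsilon<p$. Summation by parts shows that $B:=\sum_k(k+1)^{p'}\Delta_k$ is finite. Lemma 3.2 with $j=0$ and $w_k=(k+1)^{p'}\|g_k\|^2$ yields
$$B\ge cN(N!)^{p'/N}\min_{k<N}\|g_k\|^2 .$$
The last estimate follows because $(N!)^{1/N}\ge N/3$. ∎

We call a solution *regular* if, for some $K$,
$$\|H(X)\|\le K\|\operatorname{grad}h(X)\| \tag{3.3}$$
in a neighborhood of it. This is the local Polyak–Łojasiewicz condition; see [14]. We say that the algorithm *converges linearly* if, for some $\vartheta\in(0,1)$, we have $h_{k+1}\le\vartheta h_k$ for all large $k$ and $\|X^k-\overline X\|=O(\vartheta^{k/2})$.

**PROPOSITION 3.4.** *If $\overline X$ is a regular solution, then Algorithm 2.3 converges linearly, and the number of trial steps per iteration is bounded.*

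*Proof.* We may assume that the algorithm does not stop. For large $k$ we have $\ell_k\le1$ and $L\|H_k\|\le\delta/2$. By convexity of the squared norm and (2.3),
$$\delta\ell_k^2\le\Delta_k\le-\langle H_k,H_{k+1}-H_k\rangle\le\alpha_k\|g_k\|^2+L\|H_k\|\ell_k^2 .$$
Thus $s_k=\ell_k^2/(\alpha_k\|g_k\|^2)\le2/\delta$, and Lemma 3.1 gives $r_{k+1}\le\bar r:=1+4L/\delta$. For all large $k$, it follows that $\alpha_k\ge s_*/\bar r^2$ and
$$\Delta_k\ge c\|g_k\|^2/\bar r^2\ge2c\,h_k/(K\bar r)^2 .$$
The rate for $X^k$ follows from (3.1) and $\Delta_k\le h_k$. ∎

## 4. Convergence to a solution of the StIEP

In this section, $\mathcal L=\emptyset$ unless stated otherwise, and the model is arbitrary. We first record a consequence of the classical contraction property of positive stochastic matrices [16].

**LEMMA 4.1.** *Let $C$ be stochastic with smallest entry $m>0$. Let $\mathbf p>0$ be its left Perron vector of unit length, and let $\sigma=m\sqrt{2n}$. Then $\|(I-C)x\|\ge\sigma\|x\|$ for $x\perp\mathbf e$, and $\|(I-C^T)u\|\ge\sigma\|u\|$ for $u\perp\mathbf p$.*

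*Proof.* Let $\operatorname{osc}x=\max_ix_i-\min_ix_i$. The matrix $C-m\mathbf e\mathbf e^T$ is nonnegative with row sums $1-nm$. Therefore $\operatorname{osc}Cx\le(1-nm)\operatorname{osc}x$, and $\operatorname{osc}(x-Cx)\ge nm\operatorname{osc}x$. For any $y$ we have $\|y\|\ge\operatorname{osc}y/\sqrt2$, and for $x\perp\mathbf e$ we have $\|x\|\le\frac{\sqrt n}2\operatorname{osc}x$. This proves the first inequality. The second follows because $I-C$ and its transpose have the same singular values. ∎

We now establish the error bound. Of the prescribed spectrum, its proof uses only the eigenvalue $1$.

**THEOREM 4.2.** *Let $X\in\mathcal M$, and let $m$ be the smallest entry of $C=S\odot S$. If $m>0$, then*
$$\|\operatorname{grad}h(X)\|\ \ge\ \frac{m^{5/2}\,\|H(X)\|}{4m+\|H(X)\|}. \tag{4.1}$$
*Consequently, every stationary point with positive $C$ is a regular solution.*

*Proof.* Write $H=H(X)$ and $\gamma=\|\operatorname{grad}h(X)\|$. Let $\mathbf p$ and $\sigma$ be as in Lemma 4.1. We first show that $H$ is close to a multiple of $\mathbf p\mathbf e^T$.

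Apply (2.1) with $Y=H$. Since $|S_{ij}|\ge\sqrt m$, the $S$-component gives
$$H=u\mathbf e^T+E,\qquad\|E\|\le\frac{\gamma}{2\sqrt m}.$$
Since $Z=C-H$ and $[H^T,H]$ is symmetric, the $P$-component gives $\|\operatorname{skew}([C^T,H])\|\le\gamma$. Using $C\mathbf e=\mathbf e$, we obtain
$$[C^T,H]=w\mathbf e^T+[C^T,E],\qquad w:=(C^T-I)u\perp\mathbf e .$$
Now $\|\operatorname{skew}(w\mathbf e^T)\|=\sqrt{n/2}\,\|w\|$ and $\|[C^T,E]\|\le2\sqrt n\|E\|$. Hence
$$\sqrt n\,\|w\|\le\sqrt2\,\gamma\big(1+\sqrt{n/m}\big).$$
By Lemma 4.1, the distance from $u$ to the line spanned by $\mathbf p$ is at most $\|w\|/\sigma$.

Decompose $H=\tau\,\mathbf p\mathbf e^T+F$ with $F\perp\mathbf p\mathbf e^T$. As $m\le1/n\le1/2$, we get
$$\|F\|\le\|E\|+\frac{\sqrt n\,\|w\|}{\sigma}\le\gamma m^{-3/2}\Big(\frac m2+\sqrt{\frac mn}+1\Big)\le2\gamma m^{-3/2}. \tag{4.2}$$

It remains to bound $b:=|\tau|\sqrt n$, which satisfies $b\le\|H\|$. Choose a real unit vector $x$ with $Zx=x$. Then
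$$(C-I)x=Hx=\tau(\mathbf e^Tx)\,\mathbf p+Fx .$$
Multiplying by $\mathbf p^T$ gives $\tau\,\mathbf e^Tx=-\mathbf p^TFx$, and therefore $(C-I)x=(I-\mathbf p\mathbf p^T)Fx$.

Write $x=a\mathbf e/\sqrt n+x'$ with $x'\perp\mathbf e$. The first identity gives $b|a|\le\|F\|$. The second, with Lemma 4.1, gives $\|x'\|\le\|F\|/\sigma$. Since $1\le|a|+\|x'\|$ and $\sigma\ge2m$,
$$b\le\|F\|+\frac{b\,\|F\|}{\sigma}\le\|F\|\Big(1+\frac{\|H\|}{2m}\Big).$$
Together with (4.2), this yields
$$\|H\|\le b+\|F\|\le2\gamma m^{-3/2}\Big(2+\frac{\|H\|}{2m}\Big),$$
which is (4.1).

At a stationary point with $m>0$, (4.1) forces $H=0$. Near that point $m$ is bounded away from zero and $\|H\|$ is bounded, so (3.3) holds. ∎

Let $m_k$ be the smallest entry of $S^k\odot S^k$, and let $M_N=(m_0m_1\cdots m_{N-1})^{1/N}$. The following is our main result.

**THEOREM 4.3.** *Apply Algorithm 2.3 to the StIEP, and let $\overline X=(\overline S,\overline P,\bar v)$ be the limit given by Theorem 3.3.*

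(i) *If $\overline C=\overline S\odot\overline S$ is positive, then $\overline C$ solves the StIEP and the algorithm converges linearly.*

(ii) *For every $X^0$ and $N\ge1$,*
$$h_N\le h_0\exp\Big(-\frac{2c\,N M_N^5}{(2+\|H_0\|)^2}\Big).$$

(iii) *Suppose that $m_0>0$ and $\|H_0\|\le\frac19q\sqrt{\delta m_0}$, where $q=c\,m_0^3/2048$. Then $m_k\ge m_0/4$ and $h_k\le h_0\exp(-qk)$ for all $k$. In particular, $\overline C$ is a positive solution of the StIEP.*

*Proof.* Part (i) follows from Theorem 4.2 and Proposition 3.4.

If $g_0,\dots,g_{N-1}$ are nonzero, Lemma 3.2 with $j=0$ and $w_k=\|g_k\|^2/h_k$ gives
$$\frac{h_N}{h_0}=\prod_{k<N}\Big(1-\frac{\Delta_k}{h_k}\Big)\le\exp\Big(-\sum_{k<N}\frac{\Delta_k}{h_k}\Big)\le\exp\Big(-cN\Big(\prod_{k<N}w_k\Big)^{1/N}\Big). \tag{4.3}$$
By (4.1), $w_k\ge2m_k^5/(2+\|H_0\|)^2$, and (ii) follows. If instead $g_k=0$ for some $k<N$, then $m_k=0$ or $h_k=0$, and (ii) is trivial.

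For (iii), suppose that $\|X^k-X^0\|\le\sqrt{m_0}/2$ for all $k\le N$. For these $k$ we have $m_k\ge m_0/4$ and $\|H_k\|\le m_0$. The right-hand side of (4.1) increases with $m$, so
$$\|g_k\|\ge m_0^{3/2}\|H_k\|/64,\qquad\text{i.e.,}\qquad c\|g_k\|^2\ge qh_k .$$
By (4.3), $h_k\le h_0\exp(-qk)$ for $k\le N+1$; if the algorithm has stopped, it has stopped with $h=0$. Since $q\le1$, (3.1) gives
$$\|X^{N+1}-X^0\|\le2\sqrt{\frac{h_0}{\delta}}\Big(1+\frac2q\Big)\le\frac{6\|H_0\|}{q\sqrt{2\delta}}\le\frac{\sqrt{m_0}}2 .$$
Induction on $N$ completes the proof. ∎

For Model I and fixed $\rho,\delta$, Lemma 2.2 shows that $1/c$ is bounded by a polynomial in $n$ and $h_0$. Thus, as long as the entries stay above $m$, the residual falls below $\varepsilon<\|H_0\|$ within
$$\big\lceil\operatorname{poly}(n,h_0)\,m^{-5}\log(\|H_0\|/\varepsilon)\big\rceil$$
iterations. Part (ii) also allows the entries to tend to zero: the limit is a solution whenever $NM_N^5\to\infty$.

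These conclusions cannot be obtained from surjectivity of the differential.

**PROPOSITION 4.4.** *For either model and any $\mathcal L$, the differential $\mathrm DH$ is not surjective at any solution.*

*Proof.* Otherwise the range of $H$ would contain a neighborhood of $0$, so $H(X)=-tI$ for some $X$ and some $t>0$. Then $Z=C+tI$ would have the eigenvalue $1+t$, which is not in the prescribed list. ∎

The rank conditions in [21, Theorems 3.5 and 4.1] force a stationary point to be a solution, and at a solution they say that $\mathrm DH^*$ is injective. By Proposition 4.4, they never hold at a stationary point. For the StIEP, Theorem 4.2 replaces them by a condition on the entries of $C$.

## 5. StIEP with prescribed entries and solutions with zero entries

We now allow any $\mathcal L$ and any zero pattern. Obtaining generic error bounds from Sard's theorem is a known technique [10], and related transversality conditions for matrix patterns are studied in [8]. Below, $K$ denotes a constant whose value may change from line to line.

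The first lemma is a special case of [14, Propositions 2.4 and 2.8].

**LEMMA 5.1.** *A solution is regular if $\operatorname{dist}(X,\Sigma)\le K\|H(X)\|$ in a neighborhood of it.*

*Proof.* Let $X'\in\Sigma$ be nearest to $X$, and let $\xi=\Pi_X(X'-X)$. Since $\mathcal M$ is a smooth submanifold, $X'-X=\xi+O(\|X'-X\|^2)$. Hence
$$0=H(X')=H(X)+\mathrm DH(X)[\xi]+O(\|H(X)\|^2).$$
Taking the inner product with $H(X)$ gives
$$\|H(X)\|^2\le K\|\operatorname{grad}h(X)\|\,\|H(X)\|+O(\|H(X)\|^3),$$
and (3.3) follows in a smaller neighborhood. ∎

We use the following consequence of the constant rank theorem. If a smooth map $\varphi$ has constant rank near $\bar x$, then
$$\operatorname{dist}\big(x,\varphi^{-1}(\varphi(\bar x))\big)\le K\|\varphi(x)-\varphi(\bar x)\|\quad\text{for $x$ near }\bar x. \tag{5.1}$$
If $\varphi$ is a submersion at $\bar x$, then $\varphi(\bar x)$ may be replaced in (5.1) by any nearby point of the target manifold, with a uniform $K$.

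We also use Sard's theorem in the form [9, Theorem 3.4.3]: for $r\ge1$, a $C^\infty$ map sends the set where its rank is less than $r$ to a set of zero $r$-dimensional Hausdorff measure.

**THEOREM 5.2.** *Suppose that some matrix in $\mathcal D$ has $n$ distinct eigenvalues. Then there is a proper algebraic subset $\mathcal N$ of the affine hull of $\mathcal D$ with the following property. Let the prescribed spectrum be that of a matrix in $\mathcal D\setminus\mathcal N$, and use Model II, or Model I if the spectrum is real. Then solutions exist and all of them are regular. Moreover, there is $\eta>0$ such that every run of Algorithm 2.3 that reaches $h<\eta$ converges linearly to a solution.*

*Proof.* It suffices to treat Model II. Let $\Phi:\mathbb R^{n\times n}\to\mathbb R^n$ list the nonleading coefficients of the characteristic polynomial. Let $\mathcal A$ be the affine hull of $\mathcal D$, and let $r$ be the maximal rank of the differential of $\Phi|_{\mathcal A}$.

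*The exceptional set.* For each face $\mathcal F$ of $\mathcal D$, including $\mathcal D$ itself, let $B_{\mathcal F}$ be the set of relative interior points at which $\Phi|_{\mathcal F}$ has rank less than $r$. The set $\mathcal Q=\bigcup_{\mathcal F}\Phi(B_{\mathcal F})$ is semialgebraic. By Sard's theorem it has zero $r$-dimensional measure, and it is empty if $r=0$.

Every nonempty open subset of $\mathcal A$ contains a point of rank $r$, so its image has positive $r$-dimensional measure. Hence the semialgebraic set $\mathcal A\cap\Phi^{-1}(\mathcal Q)$ has empty interior in $\mathcal A$, and it therefore lies in a proper algebraic subset [4, section 2.8]. Let $\mathcal N$ be the union of this subset and the zero set in $\mathcal A$ of the discriminant of the characteristic polynomial. By hypothesis, $\mathcal N\ne\mathcal A$.

Fix $y\in\Phi(\mathcal D\setminus\mathcal N)$. Then $y\notin\mathcal Q$ and the prescribed eigenvalues are distinct. Also $\Sigma\neq\emptyset$, because Model II represents every real matrix with this spectrum. Let $(\overline S,\overline P,\bar v)$ be any solution.

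*The stochastic factor.* Let $\mathcal F$ be the face whose relative interior contains $C(\overline S)$. The differential of $C(\cdot)$ at $\overline S$ is $\xi\mapsto2\overline S\odot\xi$. Its range consists of the matrices that have zero row sums and vanish wherever $\overline S$ does. This is exactly the direction space of $\mathcal F$.

Since $y\notin\mathcal Q$, the map $\varphi=\Phi\circ C$ on $\mathcal{OB}$ has rank at least $r$ at $\overline S$. Its rank is at most $r$ everywhere, so it is constant near $\overline S$. For $X=(S,P,v)$ near the solution, $\Phi(Z)=y$ gives
$$\|\varphi(S)-y\|=\|\Phi(C)-\Phi(Z)\|\le K\|H(X)\| .$$
By (5.1), there is $S'\in\mathcal{OB}$ with
$$\Phi(C(S'))=y,\qquad\|S'-S\|\le K\|H(X)\|. \tag{5.2}$$

*The isospectral factor.* Since the eigenvalues are distinct, $\mathcal I=\Phi^{-1}(y)$ is a submanifold of codimension $n$. Its tangent space at $Z$ is $\{[Z,A]\mid A\in\mathbb R^{n\times n}\}$. We claim that $(P,v)\mapsto Z$ is a submersion onto $\mathcal I$.

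Write $P^TAP=\Omega+U$, with $\Omega$ skew-symmetric and $U$ upper triangular. The curve $P\exp(-t\Omega)$ produces the tangent vector $P[T,\Omega]P^T$.

The matrix $\exp(-tU)G$ is upper triangular with positive diagonal. Factor it as $G_tN_t$, where $G_t$ is its block diagonal part with each block scaled to determinant one. Then $G_t$ has the form required in Model II. The matrix $N_t$ is upper triangular, and its diagonal blocks are positive multiples of the identity. Therefore $N_t(\Lambda+V)N_t^{-1}\in\Lambda+\mathcal V$, and
$$\exp(-tU)\,T(v)\exp(tU)=T(v_t)$$
for a smooth curve $v_t$ with $v_0=v$. This curve produces $P[T,U]P^T$. The two vectors add up to $[Z,A]$, which proves the claim.

*Conclusion.* By (5.2), $C(S')\in\mathcal I$ and $\|C(S')-Z\|\le K\|H(X)\|$. The claim provides $(P',v')$ within $K\|H(X)\|$ of $(P,v)$ such that $P'T(v')P'^T=C(S')$. Then $(S',P',v')\in\Sigma$, and Lemma 5.1 shows that the solution is regular.

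The neighborhoods on which (3.3) holds form an open set containing $\Sigma$. As the level sets of $h$ are compact, this open set contains $\{h<\eta\}$ for some $\eta>0$. A run that reaches $h<\eta$ has a stationary limit in that set by Theorem 3.3. By (3.3) the limit is a solution, and Proposition 3.4 applies. ∎

The condition on the spectrum holds with probability one if it is the spectrum of a matrix drawn from a density on $\mathcal D$. No relation between $|\mathcal L|$ and $n$ is needed. For example, the theorem covers the tridiagonal random-walk pattern of [21, section 4].

The next result applies to Model I with nonreal eigenvalues as well. Here the spectrum is arbitrary and the prescribed values are generic.

**THEOREM 5.3.** *Fix the model, the spectrum, and $\mathcal L\neq\emptyset$. For Lebesgue almost every choice of the values $(C_a)_{ij}$, $(i,j)\in\mathcal L$, every solution with positive $C$ is regular. In particular, if Algorithm 2.3 converges to such a solution, it converges linearly.*

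*Proof.* Consider first the problem without prescribed entries, restricted to the open set where $C$ is positive. Let $\Sigma_+$ be its solution set, and let $J$ be the orthogonal projection onto $(\mathbf e\mathbf e^T)^\perp$.

We show that $JH=0$ implies $H=0$. Let $H=t\,\mathbf e\mathbf e^T$, and let $Zx=x$ with $x\ne0$. Then $(C-I)x=t(\mathbf e^Tx)\mathbf e$. Multiplying by $\mathbf p^T$ gives $t\,\mathbf e^Tx=0$. Thus $Cx=x$, so $x$ is a multiple of $\mathbf e$, and $t=0$.

Next, $JH$ is a submersion into $(\mathbf e\mathbf e^T)^\perp$ at each point of $\Sigma_+$. Indeed, let $Y\perp\mathbf e\mathbf e^T$ satisfy $\mathrm DH^*[Y]=0$. By (2.1) with $Z=C$, we have $Y=u\mathbf e^T$ and $\operatorname{skew}(w\mathbf e^T)=0$, where $w=(C^T-I)u\perp\mathbf e$. Hence $w=0$ and $u$ is a multiple of $\mathbf p$. Since $\mathbf p>0$ and $Y\perp\mathbf e\mathbf e^T$, we get $Y=0$.

It follows that $\Sigma_+$ is a smooth submanifold and that $\operatorname{dist}(X,\Sigma_+)\le K\|H(X)\|$ near each of its points. By Sard's theorem, almost every vector in $\mathbb R^{\mathcal L}$ is a regular value of
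$$\pi:\Sigma_+\to\mathbb R^{\mathcal L},\qquad \pi(X)=(C_{ij})_{(i,j)\in\mathcal L}.$$
Let the prescribed values form such a vector $z$.

The map $\iota(S,P,v)=(S+\sqrt{C_a},P,v)$, with the entrywise square root, embeds the manifold of the StIEP-PE in that of the StIEP. It preserves distances and $H$. For $X$ near a positive solution of the StIEP-PE, choose $X'\in\Sigma_+$ within $K\|H(X)\|$ of $\iota(X)$. Then $\|\pi(X')-z\|\le K\|H(X)\|$. As $z$ is a regular value, there is $X''\in\Sigma_+$ within $K\|H(X)\|$ of $X'$ such that $\pi(X'')=z$.

The entries of $S''$ on $\mathcal L$ are close to the positive numbers $\sqrt{(C_a)_{ij}}$ and have the same squares, so they equal them. Thus $X''\in\iota(\Sigma)$. Lemma 5.1 and Proposition 3.4 complete the proof. ∎

## 6. Examples

Both examples concern the StIEP with $n=2$ and a real spectrum, so the two models coincide.

*Example 6.1.* A single zero entry is enough to produce a stationary point that is not a solution. Take the spectrum $\{1,37/39\}$, which is realized by the positive matrix $\frac1{39}\begin{bmatrix}38&1\\1&38\end{bmatrix}$. Let
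$$C=\frac1{39}\begin{bmatrix}0&39\\3&36\end{bmatrix},\qquad Z=\frac1{39}\begin{bmatrix}35&-1\\8&41\end{bmatrix}.$$
The matrix $Z$ has the prescribed spectrum, so $Z=P(\Lambda+V)P^T$ for some $P$ and $V$. With $S=\sqrt C$ entrywise, we have
$$H=\frac1{39}\begin{bmatrix}-35&40\\-5&-5\end{bmatrix}=5Z^T-\frac{210}{39}I\neq0 .$$
Each row of $H$ is constant on the support of the corresponding row of $S$, and $H$ commutes with $Z^T$. By (2.1), the $S$- and $P$-components of the gradient vanish. The $V$-component is the negative of the strictly upper triangular part of $P^THP$, and it vanishes too. Hence positivity cannot be omitted from Theorems 4.2 and 4.3(i).

*Example 6.2.* Convergence to a solution need not be linear for an exceptional spectrum. Let $\Lambda=\operatorname{diag}(1,-1)$, and define $X(\phi)$ by
$$S=\begin{bmatrix}\sin\phi&\cos\phi\\\cos\phi&\sin\phi\end{bmatrix},\qquad P=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad V=0 .$$
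Then $h=2\sin^4\phi$ and $\operatorname{grad}h=4\sin^3\phi\cos\phi\;X'(\phi)$. Start from $X(\phi_0)$, where $\phi_0>0$ and $8\alpha\phi_0^2\le\delta$.

By induction, the iterates stay on this curve and all vectors in (2.5) are tangent to it. Hence $d_k=-g_k$ and
$$\phi_{k+1}=\phi_k-\arctan(4\alpha_k\sin^3\phi_k\cos\phi_k).$$
The optional step $t_k$ is always rejected, because
$$\delta t_k^2\|d_k\|^2=\tfrac\delta2\tan^2\phi_k>2\sin^4\phi_k=h_k .$$
Thus $\alpha_k\le\alpha$ and $0<\phi_k(1-4\alpha\phi_k^2)\le\phi_{k+1}<\phi_k$. Since $(1-x)^{-2}\le1+6x$ on $[0,\frac12]$, we obtain $\phi_k^{-2}\le\phi_0^{-2}+24\alpha k$.

By Theorem 3.3, the iterates converge to the solution $X(0)$. However, $h_k$ is bounded below by a positive multiple of $(k+1)^{-2}$. Hence the exceptional set in Theorem 5.2 cannot be removed.

## 7. Concluding remarks

We have shown that the iterates of the geometric conjugate gradient method of [21] always converge. For the StIEP, the limit either has a zero entry or is a solution reached at a linear rate. Under the genericity assumptions of section 5, the linear rate extends to solutions with zero entries and to prescribed entries.

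We have not shown that every run finds a solution, and Example 6.1 shows that this is false even for a spectrum with a positive realization. It remains to be determined for which spectra almost every starting point leads to a solution. We also do not know whether the regularity assertion of Theorem 5.2 holds for Model I with nonreal eigenvalues.
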